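# On the Cost of Many Semantic Constraints in Joint Source-Channel Coding with Gaussian Hierarchical Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the finite blocklength penalty caused by a joint excess-distortion event with many semantic constraints. The observable source is standard Gaussian in $\mathbb R^d$, the semantic source is the observable source plus Gaussian noise, and the channel is an additive white Gaussian noise (AWGN) channel with a per-codeword power constraint. A squared-error constraint on the observable source and $m$ semantic constraints must hold together with probability $1-\epsilon>1/2$. Each semantic constraint has its own reproduction and uses a Bregman divergence that perturbs the curvature of squared error by at most a fixed fraction. All distortion levels are those of the Gaussian test channel, so the first-order rate $R$ does not depend on the semantic constraints.

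For $k$ source symbols, $n$ channel uses of capacity $C$, and the worst choice of constraints, the least value of $nC-kR$ has order
$$\sqrt k\ \ (d=1),\qquad \sqrt{k(1+\log L)}\ \ (d=2),\qquad \sqrt k\,L^{\frac12-\frac1d}\ \ (d\ge3),$$
where $L=\min\{1+\log m,\,k^{d/(d+2)}\}$. For $d\ge3$ the penalty therefore rises to $k^{d/(d+2)}$, although every linear relaxation of the joint event can be met with penalty $O(\sqrt k)$. For a fixed symmetric family of compactly supported perturbations, the coefficient of $\sqrt k$ is an explicit multiple of a Gaussian width, up to an additive constant independent of the family.

## I. Introduction

The semantic rate distortion model of Liu *et al.* [2] describes data by a pair $(S,X)$. The encoder sees only $X$, while the receiver must reproduce both. Shao *et al.* [1] recently studied this model over a noisy channel at finite blocklength. Their error event is the union of two excess-distortion events. To bound its probability from below, they replace the union by one constraint on a function $\mathsf d()$ of the distortions, and they evaluate the bound for linear $\mathsf d()$. For a Gaussian memoryless source (GMS) and an AWGN channel, this leads to an approximation of the form
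$$nC-kR\approx\sqrt{nV+k\tilde V}\,\mathsf Q^{-1}(\epsilon),$$
where $V$ and $\tilde V$ are channel and source dispersions.

A transmitted representation often serves many tasks, each with its own loss. The linear relaxation makes sense for any number of constraints, so one may ask how much of the cost of the union event it can capture. We answer this question for the source and channel of [1, Sec. VI]. We group the source samples into symbols of $d$ samples and impose $m$ semantic constraints, each close to squared error.

The main difficulty is that the code controls the random process whose maximum decides success. The tasks have separate decoders, and the codebook decides where the reproduction letters lie. A converse therefore cannot simply evaluate this process for a Gaussian codebook. In fact, this freedom changes the exponent of the penalty (Remark 2).

### A. Main Contributions

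The results hold in the model of Section II: a per-codeword power constraint, $\epsilon<1/2$, Bregman distortions close to squared error, and levels set by the Gaussian test channel.

1) For a noisy semantic source, we prove converse and achievability bounds of the same order for the worst family of $m$ constraints, uniformly in $m$ (Theorems 1 and 2). With no limit on $m$, the penalty has order $\sqrt k$, $\sqrt{k\log k}$ and $k^{d/(d+2)}$ for $d=1$, $d=2$ and $d\ge3$, respectively.

2) We show that no converse based on a linear relaxation can exceed $O(\sqrt k)$, whatever the weights (Corollary 1). The relaxation thus gives the right order for every $m$ exactly when $d=1$.

3) For each fixed symmetric family of compactly supported perturbations, we identify the coefficient of $\sqrt k$ up to an additive constant independent of the family (Theorem 3). It is given by a Gaussian width, which vanishes when the semantic source is observable.

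The multiplicative constants in Theorems 1 and 2 are not matched. Our results do not decide the exact second-order coefficient of the two-constraint problem in [1].

### B. Related Work

Kostina and Verdú found the dispersion of joint source-channel coding (JSCC) for an observable source [3] and of source coding for one hidden source [4]. Yang *et al.* [5] treated source coding with one hidden and one observable constraint. Li and Li [6, Thm. 19] gave a second-order achievability bound for a fixed number of distortion constraints, expressed through a multivariate Gaussian probability. These works keep the number of constraints fixed and obtain penalties of order $\sqrt k$. Raginsky [7] proved first-order coding theorems for infinite classes of test functions. We know of no earlier matching bounds on the penalty when the number of semantic constraints grows with $k$.

Bregman divergences are, under mild conditions, the losses for which the conditional mean is the best estimate [8]. Judging one forecast by many losses at once is also studied in online learning [9].

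Several proof ideas come from earlier work. Lemma 1 is the change of measure behind the converse of [3]. The multiscale construction with a stopping rule in Lemma 3 adapts the argument of Ajtai, Komlós and Tusnády [10] to functions with bounded Hessian. The heat-kernel estimate in Lemma 5 follows the approach to random matching in [11], [12]. The rate $k^{-2/(d+2)}$ is that of Lipschitz regression [13], and the gain from smoothing parallels the suboptimality of empirical risk minimization over large classes [14].

### C. Organization of the Paper

Section II gives the model. Sections III and IV give the converse and achievability bounds. Section V treats fixed families, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Important Notations

### A. Notations

Logarithms are natural. We write $|\cdot|$ for the norm on $\mathbb R^d$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of sequences. Maps on $\mathbb R^d$ act on sequences letter by letter. The density of $\mathcal N(0,tI)$ is $\varphi_t$, and $\mathsf Q$ is the standard Gaussian tail function.

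The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the parameters $(d,D,\sigma,\rho,\eta,\epsilon)$ below, and **never on $k$, $m$ or the family of constraints**. The symbol $\asymp$ means equality up to such constants.

### B. System Model

The symbols $X_i\sim\mathcal N(0,I_d)$ are i.i.d., and $S_i=X_i+N_i$ with independent $N_i\sim\mathcal N(0,\sigma^2I_d)$. A possibly random encoder maps $X^k$ to $Y^n\in\mathbb R^n$ with $\|Y^n\|^2\le n\rho$. We impose this constraint on every codeword, as in [3], whereas [1] states it in expectation. The channel adds standard Gaussian noise and outputs $Z^n$. Its capacity is $C=\frac12\log(1+\rho)$.

Fix $\eta\in(0,1)$, which may be arbitrarily small. Let $\mathcal G$ be the set of $C^1$ functions $g:\mathbb R^d\to\mathbb R$ such that $g(0)=0$, $\nabla g(0)=0$ and $\nabla g$ is $2\eta$-Lipschitz. Each *task* $g\in\mathcal G$ has generator $f_g=|\cdot|^2+g$ and distortion measure
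$$\mathsf d_g(s,a)=f_g(s)-f_g(a)-\nabla f_g(a)\cdot(s-a).$$
Thus $(1-\eta)|s-a|^2\le\mathsf d_g(s,a)\le(1+\eta)|s-a|^2$. On sequences, $\mathsf d_g$ denotes the sum over letters.

Fix $D\in(0,1)$. In the *Gaussian test channel with parameter $D$*, the variables $U\sim\mathcal N(0,(1-D)I_d)$, $X-U\sim\mathcal N(0,DI_d)$ and $N=S-X$ are independent. Put
$$R=\frac d2\log\frac1D,\qquad \mathsf D_g=\mathbb E\,\mathsf d_g(S,U)=d(D+\sigma^2)+\mathbb Eg(S)-\mathbb Eg(U).$$

For a countable family $\mathcal T\subset\mathcal G$, the decoder maps $Z^n$ to $\hat X^k$ and to a separate sequence $\hat S_g^k$ for each $g\in\mathcal T$. The joint excess-distortion event is
$$\mathcal E=\{\|X^k-\hat X^k\|^2>kdD\}\ \cup\ \bigcup_{g\in\mathcal T}\{\mathsf d_g(S^k,\hat S_g^k)>k\mathsf D_g\}.$$
For $d=1$ and $\mathcal T=\{0\}$, this is the event of [1, Sec. VI] with $\mathsf D_s=\mathsf D_x+\sigma^2$.

### C. Important Definitions

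**Definition 1 (Penalty).** Fix $\epsilon\in(0,1/2)$. Let $n^\star(k,\mathcal T)$ be the least $n$ for which some code has $\mathbb P[\mathcal E]\le\epsilon$. For $m\in\{1,2,\dots,\infty\}$, set
$$\Delta(k,\mathcal T)=n^\star(k,\mathcal T)\,C-kR,\qquad \Delta(k,m)=\sup_{|\mathcal T|\le m}\Delta(k,\mathcal T).$$

**Definition 2 (Growth function).** Set $L=\min\{1+\log m,\ k^{d/(d+2)}\}$ and
$$w_1(L)=1,\qquad w_2(L)=\sqrt{1+\log L},\qquad w_d(L)=L^{\frac12-\frac1d}\quad(d\ge3).$$

We use three facts about $\mathsf d_g$. The function $f_g$ is $2(1-\eta)$-strongly convex and has a $2(1+\eta)$-Lipschitz gradient, so $\nabla f_g$ is a bijection. With $r=\nabla f_g(a)-\nabla f_g(u)$,
$$\mathsf d_g(s,a)=\mathsf d_g(s,u)-r\cdot(s-u)+\mathsf d_g(u,a),\tag{1}$$
$$\frac{|r|^2}{8}\le\mathsf d_g(u,a)\le\frac{|r|^2}{4(1-\eta)}.\tag{2}$$
Identity (1) follows by expansion, and (2) is standard [15, Sec. 2.1]. Also,
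$$\mathsf d_g(s,a)+\mathsf d_{-g}(s,a')\ge2|s-v|^2,\qquad v=\tfrac14\big(\nabla f_g(a)+\nabla f_{-g}(a')\big).\tag{3}$$
Indeed, the difference of the two sides does not depend on $s$ and is nonnegative at $s=v$.

We also use two known results.

**(F1)** Under the observable constraint alone, the least $n$ satisfies $nC-kR=\sqrt{nV+kd/2}\,\mathsf Q^{-1}(\epsilon)+O(\log k)$, where $V=\frac12(1-(1+\rho)^{-2})$ [3, Thm. 19]. Hence $\Delta(k,\mathcal T)\ge c\sqrt k$ for every $\mathcal T$ and all $k\ge K$.

**(F2)** If finitely many jointly Gaussian variables have variances at most $\nu$ and arbitrary means, their maximum has variance at most $\nu$. This follows from the Gaussian Poincaré inequality [16, Thm. 3.20]. In particular, if the maximum is at most $t$ with probability at least $p$, its mean is at most $t+\sqrt{\nu/p}$.

## III. Converse Bounds

We first show that separate semantic decoders gain little when the channel has little spare capacity. We then construct a family of tasks that no single reproduction can satisfy.

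### A. Reduction to a Common Reproduction

Consider a code with $0\le nC-kR\le k$. Put $\Theta=nC-kR+K_0\sqrt k$, where $K_0$ is a large constant. For a map $v:\mathbb R^n\to\mathbb R^{kd}$, let $\tilde{\mathbb P}_v$ be the law under which $Z^n\sim\mathcal N(0,(1+\rho)I)$ and $X^k-v(Z^n)\sim\mathcal N(0,DI)$ are independent.

**Lemma 1.** There is an event $\mathcal A$, determined by $(X^k,Y^n,Z^n)$ and of probability at least $0.99$, such that for every $v$ and every $F\ge0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\Big\{\frac{kdD-\|X^k-v(Z^n)\|^2}{2D}\Big\}F(X^k,Z^n)\Big]\le e^{\Theta}\,\tilde{\mathbb E}_vF(X^k,Z^n).$$

Call $\mathcal T$ *symmetric* if it is nonempty and $\mathcal T=-\mathcal T$. Write $u=\hat X^k$ and define
$$r_g=\nabla f_g(\hat S^k_g)-\nabla f_g(u),\qquad v_g=\tfrac14\big(\nabla f_g(\hat S^k_g)+\nabla f_{-g}(\hat S^k_{-g})\big),$$
$$A_g=\sum_{i=1}^k\big(g(S_i)-\mathbb Eg(S)\big),\qquad A'_g=\sum_{i=1}^k\big(g(u_i)-\mathbb Eg(U)\big).$$

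**Lemma 2.** Let $\mathcal T$ be finite and symmetric, let $\mathbb P[\mathcal E]\le\epsilon$, and put $B=\Theta+\log|\mathcal T|+\sqrt k$. For $k\ge K$ there is an event $\mathcal B\subset\mathcal A\setminus\mathcal E$ of probability at least $0.4$ on which, for all $g\in\mathcal T$,
$$\|X^k-v_g\|^2\ge kdD-2DB,\qquad \|r_g\|^2\le KB,\tag{4}$$
$$|\langle\nabla g(u),X^k-u\rangle|\le\sqrt{2B}\,\|\nabla g(u)\|,\tag{5}$$
$$|A_g-A'_g-\langle\nabla g(u),S^k-u\rangle|\le KB.\tag{6}$$

Both lemmas are proved in Appendix A. The semantic reproductions do not appear in (5) and (6).

### B. Converse Bound with a Multiscale Family

Let $d\ge2$. Fix a smooth $b\ge0$, compactly supported in $(0,\frac34)^d$, with $b(y)=y_1$ on $[\frac14,\frac12]^d$. Let $\mathcal Q_j$ be the partition of $[0,1)^d$ into half-open cubes of side $h_j=4^{-j}$, called *cells of level $j$*. For $Q\in\mathcal Q_j$ with lower corner $y_Q$, put
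$$b_Q(y)=h_j^2\,b\Big(\frac{y-y_Q}{h_j}\Big),\qquad Q^+=y_Q+h_j[\tfrac14,\tfrac12)^d,\qquad Q^-=y_Q+h_j[\tfrac34,1)^d.$$
Then $Q^\pm\in\mathcal Q_{j+1}$, and $\partial_1b_Q$ equals $h_j$ on $Q^+$ and $0$ on $Q^-$.

For a depth $J\ge1$ and a small constant $c_0$, set
$$\ell=4^{Jd},\qquad \omega_J=\Big(\sum_{j=0}^{J-1}h_j^{2-d}\Big)^{1/2},\qquad \alpha_j=\frac{c_0h_j^{1-d/2}}{\omega_J}.$$
Define $\mathcal T_J=\mathcal T'_J\cup\mathcal T''_J$, where
$$\mathcal T'_J=\mathcal G\cap\Big\{\sum_{j<J}\alpha_j\sum_{Q\in\mathcal Q_j}\theta_Qb_Q:\theta_Q\in\{0,\pm1\}\Big\},\qquad \mathcal T''_J=\Big\{c_0\sum_{Q\in\mathcal Q_J}\theta_Qb_Q:\theta_Q=\pm1\Big\}.$$
For small $c_0$, this is a symmetric subset of $\mathcal G$ with $|\mathcal T_J|\le3^{\ell/15}+2^\ell\le e^\ell$.

Let $p_0$ be the minimum of the density of $U$ on $[0,1]^d$, and let $c_1=p_0\int b\,/(2\max b)$. A cell of level $J$ is *deficient* for a sequence $u$ if it contains fewer than $c_1k/\ell$ letters of $u$. Call $u$ *$J$-spread* if at most a fraction $4^{-d}/8$ of these cells are deficient.

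The tasks in $\mathcal T''_J$ force the reproduction to be spread. The next lemma shows that the hidden noise then has a large effect on some task in $\mathcal T'_J$.

**Lemma 3.** If $\sigma>0$ and $u$ is a fixed $J$-spread sequence, then
$$\mathbb E\max_{g\in\mathcal T'_J}\langle\nabla g(u),N^k\rangle\ge c\sqrt k\,\omega_J .$$

**Theorem 1 (Converse bound).** Let $d\ge1$ and $\sigma>0$. For all $k\ge K$ and all $m\in\{1,2,\dots,\infty\}$,
$$\Delta(k,m)\ge c\sqrt k\,w_d(L).$$

The proofs are in Appendices B and C. The theorem applies to all codes, including analog and hybrid ones.

## IV. Achievability Bounds and Coding Scheme

### A. Achievable Coding Scheme

The scheme has three parameters: $D'\in[D/2,D]$, a threshold $\tau\in[kR,k(R+1)]$, and maps $a_g:\mathbb R^d\to\mathbb R^d$. Let $\imath(x^k;u^k)$ be the information density of the i.i.d. Gaussian test channel with parameter $D'$. Call $(x^k,u^k)$ *good* if

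- $\imath(x^k;u^k)\le\tau$, and
- the outputs $\hat X^k=u^k$ and $\hat S_g^k=a_g(u^k)$ give $\mathbb P[\mathcal E\mid X^k=x^k]\le\epsilon/4$.

*1) Codebook generation.* Draw $\lceil k^2e^\tau\rceil$ independent codewords from $\mathcal N(0,(1-D')I)$.

*2) Encoder.* Choose a codeword that forms a good pair with $X^k$, if there is one. Send its index with a channel code of maximal error probability $\epsilon/4$.

*3) Decoder.* From the decoded codeword $u^k$, output $u^k$ and the sequences $a_g(u^k)$.

**Lemma 4.** Suppose that, under the test channel, $\mathbb P[\text{good}\mid X^k]\ge1/k$ with probability at least $1-\epsilon/4$. Then for $k\ge K$ there is a code with $\mathbb P[\mathcal E]\le\epsilon$ and $nC\le\tau+K\sqrt k$.

*Proof.* For such $X^k$, each codeword is good with probability at least $e^{-\tau}/k$. Some codebook therefore leaves the encoder without a good codeword with probability at most $\epsilon/4+e^{-k}$. The channel code exists once $nC-K\sqrt n$ exceeds the logarithm of the codebook size [17, Thm. 54]. The total error probability is at most $3\epsilon/4+e^{-k}\le\epsilon$. ∎

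It remains to choose the maps. Put $h=L^{-1/d}$ and $g_h=g*\varphi_{h^2}$, and take
$$a_g(u)=\begin{cases}u,&\text{if }L=1+\log m,\\ (\nabla f_g)^{-1}\big(2u+\nabla g_h(u)\big),&\text{otherwise.}\end{cases}\tag{7}$$
In the second case, each decoder ignores the details of its own task below scale $h$. This adds $O(h^2)$ to its mean distortion, but makes the fluctuations of different tasks more alike.

### B. Achievability Bounds

**Theorem 2 (Achievability bound).** Let $d\ge1$ and $\sigma\ge0$. For all $k\ge K$ and all $m\in\{1,2,\dots,\infty\}$,
$$\Delta(k,m)\le K\sqrt k\,w_d(L).$$

The proof is in Appendix D. For $\sigma>0$, Theorems 1 and 2 give $\Delta(k,m)\asymp\sqrt k\,w_d(L)$. In particular,
$$\Delta(k,\infty)\asymp\begin{cases}\sqrt k,&d=1,\\ \sqrt{k\log k},&d=2,\\ k^{d/(d+2)},&d\ge3.\end{cases}\tag{8}$$

For nonnegative weights $\lambda_x$ and $(\lambda_g)_{g\in\mathcal T}$ that sum to one, the linear relaxation of [1] replaces $\mathcal E$ by
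$$\tilde{\mathcal E}_\lambda=\Big\{\lambda_x\big(\|X^k-\hat X^k\|^2-kdD\big)+\sum_g\lambda_g\big(\mathsf d_g(S^k,\hat S^k_g)-k\mathsf D_g\big)>0\Big\}.$$

**Corollary 1 (Limit of linear relaxation).** For all $k\ge K$, all $\mathcal T$ and all weights, there is a code with $\mathbb P[\tilde{\mathcal E}_\lambda]\le\epsilon$ and $nC-kR\le K\sqrt k$.

This is also proved in Appendix D.

**Remark 1.** Corollary 1 bounds the relaxed coding problem itself, so no sharper analysis of that problem can improve on order $\sqrt k$. For $\sigma>0$ and the worst family, every converse obtained through a linear relaxation is too small by a factor of at least $c\,w_d(L)$. For $d\ge3$ this factor reaches order $k^{(d-2)/(2d+4)}$.

**Remark 2.** The Gaussian scheme of [1] uses $\hat S^k=\hat X^k$. Let $d\ge3$ and $\sigma>0$, and suppose that a code for $\mathcal T_J$ uses this rule for every task. Then $r_g=0$, and the proof of (6) needs no term $\log|\mathcal T_J|$ in $B$. If $\hat X^k$ is $J$-spread with probability at least $0.9$ and $J$ is large, Step 2 of Appendix C gives $nC-kR\ge c\sqrt k\,\omega_J$.

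An i.i.d. sample of $U$ is spread in this sense when $k/\ell$ is a large constant. A common reproduction that is equally spread therefore needs a penalty of order at least $k^{1-1/d}$, which exceeds (8).

## V. Gaussian Width Approximation for a Fixed Family

We now fix the family and let $k\to\infty$. Under the test channel with parameter $D$, let $(G_g)_{g\in\mathcal T}$ be a centered Gaussian vector with covariance
$$\Sigma_{g,g'}=\mathbb E\,\mathrm{Cov}\big(g(S)-\nabla g(U)\cdot N,\ \ g'(S)-\nabla g'(U)\cdot N\ \big|\ X,U\big).$$
The *Gaussian width* of the family is $\mathcal W(\mathcal T)=\mathbb E\max_{g\in\mathcal T}G_g$.

**Theorem 3.** Let $\sigma\ge0$, and let $\mathcal T\subset\mathcal G$ be a finite symmetric family of compactly supported functions. Then
$$\frac{\mathcal W(\mathcal T)}{2D}-K\le\liminf_{k\to\infty}\frac{\Delta(k,\mathcal T)}{\sqrt k}\le\limsup_{k\to\infty}\frac{\Delta(k,\mathcal T)}{\sqrt k}\le\frac{\mathcal W(\mathcal T)}{2D}+K,$$
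where $K$ does not depend on $\mathcal T$.

The proof is in Appendix E.

**Remark 3.** Only fluctuations that the encoder cannot see enter $\Sigma$. If $\sigma=0$, the width is zero and the coefficient is bounded over all these families. If $\sigma>0$ and $d\ge2$, Appendix C shows that the coefficient for $\mathcal T_J$ tends to infinity with $J$. For these fixed families, the unbounded loss of the linear relaxation is therefore due to the hidden source.

## VI. Conclusion

For a noisy Gaussian hierarchical source over an AWGN channel, we determined the order of the worst-case penalty of $m$ simultaneous Bregman constraints near squared error, at the levels of the Gaussian test channel. A linear relaxation captures this order for scalar symbols. It can miss a factor $\sqrt{\log k}$ for pairs of samples and a power of $k$ for longer symbols. The optimal order is attained by a Gaussian codebook with decoders that smooth their own tasks. The sharp constants remain open.

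## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\imath_c=\log\big(\varphi_1(Z^n-Y^n)/\varphi_{1+\rho}(Z^n)\big)$. Given $Y^n$, its mean is at most $nC$ and its variance is at most $n/2\le Kk$. By Chebyshev's inequality, for large $K_0$ the event
$$\mathcal A=\big\{\imath_c-\tfrac12(\|X^k\|^2-kd)\le nC+K_0\sqrt k\big\}$$
has probability at least $0.99$. On $\mathcal A$,
$$\varphi_1(x)\,\varphi_1(z-y)\le\varphi_D(x-v(z))\,\varphi_{1+\rho}(z)\exp\Big\{\Theta-\frac{kdD-\|x-v(z)\|^2}{2D}\Big\}.$$
The right side does not depend on $y$. Integrating out the encoder proves the lemma. ∎

*Proof of Lemma 2.* We start from $\mathcal A\setminus\mathcal E$, which has probability at least $0.49$, and remove three kinds of exceptional events.

First, apply Lemma 1 with $F=1$ and Markov's inequality to each $v\in\{u\}\cup\{v_g:g\in\mathcal T\}$. Outside a set of probability $2e^{-\sqrt k}$, all of these satisfy $\|X^k-v\|^2\ge kdD-2DB$.

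Second, on $\mathcal A\setminus\mathcal E$ we have $\|X^k-u\|^2\le kdD$. By Lemma 1, an event determined by $(X^k,Z^n)$ has probability there at most $e^\Theta$ times its $\tilde{\mathbb P}_u$-probability. For $W\sim\mathcal N(0,s^2I)$ and fixed $r$, the Chernoff bound gives
$$\mathbb P\big[|\langle r,W\rangle|>s\sqrt{2B}\|r\|\big]\le2e^{-B},\qquad \mathbb P\big[\langle r,W\rangle>\tfrac1{32}\|r\|^2+16s^2B\big]\le e^{-B}.$$
Apply both bounds to $X^k-u$ under $\tilde{\mathbb P}_u$, conditionally on $Z^n$. Apply the second also to $N^k$, which is independent of $Z^n$. By a union bound, outside a set of probability $4e^{-\sqrt k}$, every $g$ satisfies (5) and
$$\langle r_g,S^k-u\rangle\le\tfrac1{16}\|r_g\|^2+KB.\tag{9}$$

Third, apply Chebyshev's inequality given $(X^k,Z^n)$. Outside a set of probability $0.01$,
$$\|S^k-u\|^2\ge\|X^k-u\|^2+kd\sigma^2-K\sqrt k\ge kd(D+\sigma^2)-KB.\tag{10}$$

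Let $\mathcal B$ be the remaining event. On $\mathcal B$, the semantic constraints together with (1), (2) and (9) give
$$\mathsf d_g(S^k,u)-k\mathsf D_g+\tfrac1{16}\|r_g\|^2\le KB.$$
Write $\Lambda_g=A_g-A'_g-\langle\nabla g(u),S^k-u\rangle$. By definition,
$$\mathsf d_g(S^k,u)-k\mathsf D_g=\|S^k-u\|^2-kd(D+\sigma^2)+\Lambda_g.$$
Hence (10) gives $\Lambda_g+\|r_g\|^2/16\le KB$ for all $g\in\mathcal T$. Since $\Lambda_{-g}=-\Lambda_g$, this proves (6) and the bound on $\|r_g\|^2$. ∎

## Appendix B: Proof of Lemma 3

*Step 1: an orthonormal system.* Call a cell *poor* if more than half of its level-$J$ subcells are deficient. For $j<J$, at most $4^{jd}/4$ cells of level $j+1$ are poor. So for at least three quarters of the cells $Q\in\mathcal Q_j$, neither $Q^+$ nor $Q^-$ is poor. Call these cells *rich*. For a rich cell, the numbers $n_\pm$ of letters in $Q^\pm$ are at least $ckh_j^d$.

For rich $Q$, let $\psi_Q\in\mathbb R^{kd}$ be the unit vector whose $i$th letter is
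$$\Big(\frac1{n_+}+\frac1{n_-}\Big)^{-1/2}\Big(\frac{\mathbf 1\{u_i\in Q^+\}}{n_+}-\frac{\mathbf 1\{u_i\in Q^-\}}{n_-}\Big)e_1,$$
where $e_1$ is the first coordinate vector. Vectors of the same level have disjoint supports. A finer vector has zero sum, and each coarser vector is constant on its support. The $\psi_Q$ are therefore orthonormal. Moreover,
$$\langle\nabla b_Q(u),\psi_Q\rangle=h_j\Big(\frac1{n_+}+\frac1{n_-}\Big)^{-1/2}\ge c\sqrt k\,h_j^{1+d/2}.\tag{11}$$
The signs $\chi_Q=\operatorname{sign}\langle\psi_Q,N^k\rangle$ are independent and uniform, and
$$\mathbb E[N^k\mid\chi]=\sigma\sqrt{2/\pi}\,\sum_Q\chi_Q\psi_Q.\tag{12}$$

*Step 2: a task adapted to the signs.* Set $g^{(0)}=0$ and $g^{(j+1)}=g^{(j)}+\alpha_j\sum_{Q\in\mathcal Q_j}\theta_Qb_Q$. Here $\theta_Q=\chi_Q$ if $Q$ is rich and $\|\nabla^2g^{(j)}(y_Q)\|_F\le\eta$, where $\|\cdot\|_F$ is the Frobenius norm. Otherwise $\theta_Q=0$. In this step, $K$ does not depend on $c_0$.

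The third derivatives of $g^{(j)}$ are at most $Kc_0\sum_{i<j}h_i^{-1}\le Kc_0/h_j$. On a cell with $\theta_Q\neq0$, it follows that $\|\nabla^2g^{(j+1)}\|_F\le\eta+Kc_0\le2\eta$ for small $c_0$. Elsewhere the Hessian is unchanged. By induction, $g^{(J)}\in\mathcal T'_J$.

For fixed $y$, the sequence $\nabla^2g^{(j)}(y)$ is a martingale with increments of norm at most $K\alpha_j$. Its second moment is at most $K\sum_j\alpha_j^2=Kc_0^2\le\eta^2/2$. Hence $\mathbb P[\theta_Q\ne0]\ge1/2$ for every rich $Q$.

*Step 3: the mean.* Reversing $\chi_Q$ reverses $\theta_Q$ and leaves the other signs $\chi_{Q'}$ unchanged. So $\mathbb E[\theta_Q\chi_{Q'}]=0$ for $Q'\ne Q$. By (11) and (12),
$$\begin{aligned}\mathbb E\langle\nabla g^{(J)}(u),N^k\rangle&=\sigma\sqrt{\tfrac2\pi}\sum_{j<J}\alpha_j\sum_{Q\in\mathcal Q_j\text{ rich}}\mathbb P[\theta_Q\neq0]\,\langle\nabla b_Q(u),\psi_Q\rangle\\&\ge c\sqrt k\sum_{j<J}\alpha_jh_j^{1-d/2}=c\,c_0\sqrt k\,\omega_J.\qquad∎\end{aligned}$$

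## Appendix C: Proof of Theorem 1

For $d=1$, use (F1). Let $d\ge2$, and write $h=h_J$ and $\Gamma=\sqrt k\,\omega_J$. We show that there are constants $c_*\in(0,1)$ and $J_0$ such that, for $k\ge K$,
$$J\ge J_0,\quad \ell\le c_*\Gamma,\quad \Gamma\le kh^2\qquad\Longrightarrow\qquad\Delta(k,\mathcal T_J)>c_*\Gamma.\tag{13}$$
In Steps 1 and 2, the constants $c$ and $K$ do not depend on $c_*$ or $J_0$.

Suppose that the hypotheses of (13) hold and the conclusion fails. Apply Lemma 2 to an optimal code, which satisfies $0\le nC-kR\le k$. Since $\omega_J\ge\sqrt J$, taking $J_0$ large in terms of $c_*$ gives
$$B\le2c_*\Gamma+(K_0+1)\sqrt k\le3c_*\Gamma\le3c_*kh^2.$$

Cells of one level are disjoint, so the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{Q\in\mathcal Q_j}|A_{b_Q}|\le K\sqrt k\,h_j^{2-d/2},\qquad \mathbb E\sum_{Q\in\mathcal Q_J}|\langle\nabla b_Q(u),N^k\rangle|\le K\sqrt k\,h^{1-d/2}.$$
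Here $\sqrt k\,h^{1-d/2}=\sqrt{kh^2\ell}\le\sqrt{c_*}\,kh^2$. The weights $h_j^{2-d}$ are nondecreasing in $j$ while $h_j$ decreases, so also
$$\sqrt k\sum_{j<J}\alpha_jh_j^{2-d/2}=c_0\Gamma\,\frac{\sum_{j<J}h_j\cdot h_j^{2-d}}{\sum_{j<J}h_j^{2-d}}\le\frac{2c_0\Gamma}J.$$
By Markov's inequality, there is $\mathcal B'\subset\mathcal B$ of probability at least $0.3$ on which
$$\max_{g\in\mathcal T'_J}|A_g|\le\frac{K\Gamma}J,\qquad \max_{g\in\mathcal T''_J}\big(|A_g|+|\langle\nabla g(u),N^k\rangle|\big)\le K\sqrt{c_*}\,kh^2.\tag{14}$$

*Step 1: the reproduction is spread on $\mathcal B'$.* For $g\in\mathcal T''_J$ we have $\|\nabla g(u)\|\le Kh\sqrt k$. Thus (5), (6) and (14) give $|A'_g|\le K\sqrt{c_*}\,kh^2$. Maximizing over the signs yields
$$\sum_{Q\in\mathcal Q_J}\Big|\sum_ib_Q(u_i)-k\,\mathbb Eb_Q(U)\Big|\le K\sqrt{c_*}\,kh^2.$$
We have $\mathbb Eb_Q(U)\ge p_0h^2\int b\,/\ell$ and $b_Q\le h^2\max b$. By the choice of $c_1$, each deficient cell contributes at least $ckh^2/\ell$ to the sum. The fraction of deficient cells is therefore at most $K\sqrt{c_*}$, and $u$ is $J$-spread if $c_*$ is small.

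*Step 2: contradiction with Lemma 3.* Put $t_g=-A'_g-\langle\nabla g(u),X^k-u\rangle$, which is a function of $(X^k,Z^n)$. On $\mathcal B'$, (6) and (14) give
$$\max_{g\in\mathcal T'_J}|\langle\nabla g(u),N^k\rangle-t_g|\le T:=K(B+\Gamma/J).$$
The noise $N^k$ is independent of $(X^k,Z^n)$. We can therefore fix a value of $(X^k,Z^n)$ for which $u$ is $J$-spread and this inequality has probability at least $0.3$.

Two independent copies of the noise both satisfy the inequality with probability at least $0.09$. Their difference divided by $\sqrt2$ has the law of $N^k$. Hence
$$\mathbb P\Big[\max_{g\in\mathcal T'_J}\langle\nabla g(u),N^k\rangle\le\sqrt2\,T\Big]\ge0.09.$$
Since $\|\nabla g(u)\|^2\le Kk$, (F2) and Lemma 3 give
$$c\,\Gamma\le\sqrt2\,T+K\sqrt k\le K\big(c_*+J^{-1/2}\big)\Gamma.$$
This is false for small $c_*$ and large $J_0$, which proves (13).

*Step 3: choice of depth.* For $d\ge3$, take the largest $J$ with $\ell\le c'L$, where $c'$ is a small constant. Then $\ell/(kh^2)=\ell^{1+2/d}/k\le c'$ and $\Gamma\asymp\sqrt{kh^2\ell}$. So the last two hypotheses of (13) hold, and $\omega_J\asymp w_d(L)$.

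For $d=2$, take the largest $J$ with $\ell\le\sqrt L$. Then $\ell\le k^{1/4}$, $kh^2\ge k^{3/4}$ and $\Gamma=\sqrt{kJ}$. The same two hypotheses hold for $k\ge K$, and again $\omega_J\asymp w_d(L)$.

If $J\ge J_0$, then $\log|\mathcal T_J|\le\ell\le L-1\le\log m$, and (13) proves the theorem. If there is no such $J$, then $L\le K$ and (F1) proves it. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

Let $\Phi$ be the set of locally Lipschitz $\phi:\mathbb R^d\to\mathbb R$ with $|\phi(y)|+|\nabla\phi(y)|\le2(1+|y|)^2$ almost everywhere. It contains every $g\in\mathcal G$ and its first partial derivatives. Write $\phi_h=\phi*\varphi_{h^2}$.

**Lemma 5.** Let $(V_i,\xi_i)$ be i.i.d., where $V_i\sim\mathcal N(0,s^2I_d)$ is independent of the real variable $\xi_i$, and $s^2,\mathbb E\xi_i^2\le1+\sigma^2$. For $0<h\le1$,
$$\mathbb E\sup_{\phi\in\Phi}\Big|\sum_{i=1}^k\big(\xi_i\phi_h(V_i)-\mathbb E\,\xi_i\phi_h(V_i)\big)\Big|\le K\sqrt k\,w_d(h^{-d}).$$

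*Proof.* Let $\Psi=\big(\varphi_1,\ \frac12\int_{h^2}^1\nabla\varphi_t\,dt\big)$, a map from $\mathbb R^d$ to $\mathbb R^{d+1}$. The heat equation and integration by parts give
$$\phi_h(v)=\int\big(\phi(y),\nabla\phi(y)\big)\cdot\Psi(y-v)\,dy.$$
The supremum is therefore at most
$$2\int(1+|y|)^2\Big|\sum_i\big(\xi_i\Psi(y-V_i)-\mathbb E\,\xi_i\Psi(y-V_i)\big)\Big|\,dy.$$
Its mean is at most $K\sqrt k\int(1+|y|)^2\big(\mathbb E|\Psi(y-V_1)|^2\big)^{1/2}dy$. By Cauchy–Schwarz and $1+|y|\le(1+|y-V_1|)(1+|V_1|)$, this is at most
$$K\sqrt k\Big(\int(1+|y|)^{d+5}|\Psi(y)|^2dy\Big)^{1/2}.$$
Finally, $|\nabla\varphi_t(y)|\le Kt^{-(d+1)/2}e^{-|y|^2/(4t)}$. The last integral is thus at most
$$K+K\int_{h^2}^1\!\int_{h^2}^1(tt')^{-\frac{d+1}2}\min(t,t')^{\frac d2}\,dt\,dt'\le K+K\int_{h^2}^1t^{-d/2}dt\le K\,w_d(h^{-d})^2.\qquad∎$$

*Proof of Theorem 2.* Let $|\mathcal T|\le m$, $h=L^{-1/d}$ and $\Gamma=\sqrt k\,w_d(L)$. Use the maps (7) and the test channel with parameter $D'=D-\delta$, where $0<\delta\le D/2$. Denote its reproduction by $U'$ and put $W=S-U'$, which is independent of $U'$.

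Set $q_g=\nabla g$ in the first case of (7) and $q_g=\nabla g_h$ in the second. By (1),
$$\mathsf d_g(S,a_g(U'))=\big[\,|W|^2+g(S)-g(U')-q_g(U')\cdot W\,\big]+\mathsf d_g(U',a_g(U')).\tag{15}$$
In law, $U'$ is $U$ plus independent $\mathcal N(0,\delta I_d)$ noise. By strong convexity, the bracket has mean
$$\mathbb Ef_g(S)-\mathbb Ef_g(U')\le\mathsf D_g-(1-\eta)d\delta.\tag{16}$$

Replace $g$ by $g_h$ and $q_g$ by $\nabla g_h$ in the bracket, center it, and sum over the $k$ letters. Apply Lemma 5 to $g$ with $\xi=1$, and to each partial derivative of $g$ with $\xi$ a coordinate of $W$. The expected supremum over $g$ of the absolute value of this sum is at most $K\Gamma$.

For the remaining terms, use $|g-g_h|\le dh^2$ and $|\nabla g-\nabla g_h|\le2\sqrt d\,h$.

- In the first case, the last term of (15) is zero. The replacement changes each summand by at most $Kh(1+|W|)$. The centered sums of these changes are sub-Gaussian with variance proxy $Kkh^2$. Their expected maximum absolute value over $m$ tasks is at most $Kh\sqrt{kL}\le K\Gamma$.
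- In the second case, the replacement changes each summand by at most $2dh^2$. By (2), the last term of (15) is at most $Kh^2$. The total is at most $Kkh^2=Kk^{d/(d+2)}\le K\Gamma$.

By (16) and Markov's inequality, some semantic constraint fails with probability at most $K\Gamma/(k\delta)$. The observable constraint fails with probability at most $K/(k\delta^2)$.

Take $\delta=K_1\Gamma/k$, with $K_1$ so large that these probabilities sum to at most $\epsilon^2/64$. Since $\Gamma/k\to0$ uniformly in $m$, this choice is allowed for $k\ge K$. Take $\tau=\frac{kd}2\log\frac1{D'}+K\sqrt k$, so that $\mathbb P[\imath>\tau]\le\epsilon/16$.

By Markov's inequality, the test channel pair fails to be good with probability at most $\epsilon/8$. Hence $\mathbb P[\text{good}\mid X^k]\ge1/2$ with probability at least $1-\epsilon/4$. Since $\tau\le kR+K\Gamma$, Lemma 4 completes the proof. ∎

*Proof of Corollary 1.* Take $a_g(u)=u$. Under the test channel, the expression defining $\tilde{\mathcal E}_\lambda$ is a sum of $k$ i.i.d. terms. Their variance is at most $K$, and by (16) their mean is at most $-(1-\eta)d\delta$. With $\delta=K_1/\sqrt k$, Chebyshev's inequality gives $\mathbb P[\tilde{\mathcal E}_\lambda]\le\epsilon^2/64$. Conclude as above, since Lemma 4 holds with $\tilde{\mathcal E}_\lambda$ in place of $\mathcal E$. ∎

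## Appendix E: Proof of Theorem 3

Write $\mathcal W=\mathcal W(\mathcal T)$. We have $G_{-g}=-G_g$ and $\operatorname{Var}G_g\le\mathbb E\big(\mathsf d_g(S,U)-|S-U|^2\big)^2\le K$.

Given $X^k=x$ and a sequence $u$ with $\|x-u\|^2\le kdD$, put
$$H_*=\|S^k-u\|^2-\|x-u\|^2-kd\sigma^2,$$
$$H_g=\sum_i\big(g(x_i+N_i)-\mathbb Eg(x_i+N_i)-\nabla g(u_i)\cdot N_i\big).$$
Then $H_*+H_g$ is the centered version of $\mathsf d_g(S^k,u)$, and $\operatorname{Var}H_*\le Kk$.

The tasks have compact support. Hence the summands of $H_g$ have bounded third absolute moments, and their covariances are bounded continuous functions of $(x_i,u_i)$. Let $\Sigma_k(x,u)$ be the covariance matrix of $(H_g/\sqrt k)_g$. By Lyapunov's theorem,
$$\Sigma_k(x,u)\to\Sigma\quad\text{implies}\quad(H_g/\sqrt k)_g\to(G_g)_g\ \text{ in law.}\tag{17}$$

### 1) Converse

It suffices to consider optimal codes along a subsequence with $\Delta(k,\mathcal T)=O(\sqrt k)$. Apply Lemma 2.

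We first identify the empirical law of $(X_i,u_i)$ on $\mathcal B$. For fixed $\xi,\zeta\in\mathbb R^d$, consider
$$\frac1k\sum_{j=1}^ke^{\mathrm i\zeta\cdot u_j}\Big(e^{\mathrm i\xi\cdot(X_j-u_j)}-e^{-D|\xi|^2/2}\Big).$$
Under $\tilde{\mathbb P}_u$, its modulus exceeds any fixed positive number with probability exponentially small in $k$, by Hoeffding's inequality. Since $\Theta=O(\sqrt k)$, Lemma 1 shows that it tends to zero in probability on $\mathcal B$.

Taking $\zeta=\xi$ and using the law of large numbers for $X^k$, we see that the empirical characteristic function of $u$ tends to $e^{-(1-D)|\xi|^2/2}$. General $(\xi,\zeta)$ then identify the joint characteristic function. So the empirical law of $(X_i,u_i)$ converges weakly to that of $(X,U)$, in probability on $\mathcal B$.

We can therefore fix values $(x,z)$, one for each $k$, such that $\mathbb P[\mathcal B\mid x,z]\ge0.2$ and $\Sigma_k(x,u)\to\Sigma$. They satisfy (4). Let
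$$t_g=k\mathsf D_g-\mathbb E[\mathsf d_g(S^k,\hat S_g^k)\mid x,z],\qquad \kappa_g=\frac{t_g-t_{-g}}{2\sqrt k}.$$
By (3) and (4), $t_g+t_{-g}\le2kdD-2\|x-v_g\|^2\le4DB$. Thus $t_g\le2DB+\kappa_g\sqrt k$.

By (1), constraint $g$ reads $H_*+H_g-\langle r_g,N^k\rangle\le t_g$. By (4), $\langle r_g,N^k\rangle/\sqrt k\to0$ in probability. The maximum of a vector shifted by $\kappa$ is Lipschitz in the vector, uniformly in $\kappa$. So (17) and Chebyshev's inequality for $H_*$ give, for large $k$,
$$\mathbb P\Big[\max_g(G_g-\kappa_g)\le\frac{2DB}{\sqrt k}+K\Big]\ge0.1.$$

On vectors with $\kappa_{-g}=-\kappa_g$, the function $\kappa\mapsto\mathbb E\max_g(G_g-\kappa_g)$ is convex and even. It is therefore at least its value $\mathcal W$ at zero. By (F2), $\mathcal W\le2DB/\sqrt k+K$. Since $B=\Delta(k,\mathcal T)+(K_0+1)\sqrt k+\log|\mathcal T|$, the lower bound follows.

### 2) Achievability

Take $D'=D$ and $a_g(u)=u$. Define
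$$\beta_*(x,u)=|x-u|^2-dD,$$
$$\beta_g(x,u)=\mathbb Eg(x+N)-g(u)-\nabla g(u)\cdot(x-u)-\mathbb Eg(S)+\mathbb Eg(U).$$
These have mean zero under the test channel, and $\mathbb E\,\mathsf d_g(x+N,u)-\mathsf D_g=\beta_*+\beta_g$. Let $\beta$ be the vector consisting of $\beta_*$ and the $\beta_g$ for $g$ in a basis of the span of $\mathcal T$.

The matrix $\mathbb E\operatorname{Cov}(\beta\mid X)$ is nonsingular. Indeed, if $a\beta_*+\beta_g$ depends only on $x$, then $2au+\nabla g(u)$ is constant in $u$. Compact support forces $a=0$ and $g=0$.

By Lindeberg's theorem, conditionally on almost every source sequence, $k^{-1/2}\sum_i\big(\beta(X_i,U_i)-\mathbb E[\beta\mid X_i]\big)$ tends to a nondegenerate normal law. The centering terms $k^{-1/2}\sum_i\mathbb E[\beta\mid X_i]$ are tight. Fix $s\ge0$. It follows that, with probability tending to one, the event
$$-s-2<\frac1{\sqrt k}\sum_i\beta_*(X_i,U_i)<-s-1,\qquad\max_{g\in\mathcal T}\Big|\frac1{\sqrt k}\sum_i\beta_g(X_i,U_i)\Big|<1\tag{18}$$
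has conditional probability at least $2/k$ given $X^k$.

By Hoeffding's inequality, $\Sigma_k(X^k,U^k)$ lies outside any fixed neighborhood of $\Sigma$ with exponentially small probability. We may therefore add membership in such a neighborhood to (18) and retain conditional probability at least $1/k$.

For such pairs the observable constraint holds, and a semantic constraint can fail only if $H_*+\max_gH_g>s\sqrt k$. Choose $s=\mathcal W+K$. By (17), (F2) and Chebyshev's inequality, this failure has probability at most $\epsilon/4$ when the neighborhood is small and $k$ is large.

Finally, outside a set of source sequences of probability $\epsilon/8$, (18) gives
$$\imath(X^k;U^k)=kR+\frac{\|X^k\|^2-kd}2-\frac1{2D}\sum_i\beta_*(X_i,U_i)\le kR+\Big(\frac{\mathcal W}{2D}+K\Big)\sqrt k.$$
Lemma 4, with the right side as $\tau$, proves the upper bound. ∎
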